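\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nys}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\title{Greedy Nystr\"om Selection for $M$-Matrices:\\
$8k$ Columns Match the Best $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider greedy column selection for the nuclear-norm Nystr\"om
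approximation of $K=M^{-1}$, where $M$ is a symmetric nonsingular
$M$-matrix, such as a shifted graph Laplacian. Diminishing returns implies
that the gap between $m$ greedy columns and the best $k$ columns decays at
least as fast as $e^{-m/k}$. We prove that the gap closes. With exactly
computed scores, $8k$ greedy columns have no more error than the best $k$
columns, whatever the dimension and the conditioning. The proof shortens the
long columns of the greedy Cholesky factor and uses the result to bound the
optimum from below. The factor $8$ cannot be lowered below $\pi^2/4$. When the
error and the greedy rule are both based on one positive linear functional,
$\pi^2/4$ is the exact constant. Diagonal dominance cannot replace the sign
condition. For diagonally dominant $M$, no constant factor works for greedy
selection, and under the Small-Set Expansion Hypothesis it is NP-hard to match
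the best $k$ columns with $\theta k$ columns for any fixed $\theta\in[1,2)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $M\in\R^{n\times n}$ be symmetric positive definite and put $K=M^{-1}$.
A set $S\subseteq[n]:=\{1,\ldots,n\}$ determines a Nystr\"om approximation
and a residual,
\begin{equation}
  \Nys_S(K)=K_{:,S}K_{S,S}^{-1}K_{S,:},\qquad R_S=K-\Nys_S(K),
  \label{eq:nystrom}
\end{equation}
with $R_\emptyset=K$. The residual is positive semidefinite. We write
\begin{equation}
  \E(S)=\|R_S\|_*=\tr R_S,\qquad
  \G(S)=\E(\emptyset)-\E(S),\qquad
  \E_k^\star=\min_{|O|\leq k}\E(O)
  \label{eq:error}
\end{equation}
for the error, the gain, and the optimal error with $k$ columns.

Our main interest is in \emph{Stieltjes} matrices $M$, the positive definite
matrices with nonpositive off-diagonal entries. Call a symmetric matrix $L$
\emph{SDD} if $L_{ii}\geq\sum_{j\neq i}|L_{ij}|$ for every $i$,
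\emph{strictly SDD} if all these inequalities are strict, and \emph{SDDM} if it
is SDD with nonpositive off-diagonal entries. Then $M=L+\gamma I$ is Stieltjes
whenever $L$ is SDDM and $\gamma>0$. Minimising $\E$ for such matrices is the
selection problem in Markov chain compression
\cite{FornaceLindsey2024,FornaceLindsey2025}, in leader selection
\cite{ClarkBushnellPoovendran2014}, and in prediction for Gaussian free fields,
where it is known to be NP-hard \cite{MahalanabisStefankovic2012}.

The usual algorithm is \emph{greedy selection}, also called nuclear
maximisation \cite{FornaceLindsey2024}. The \emph{score} of $i\notin S$ is
$\E(S)-\E(S\cup\{i\})$. Starting from $S_0=\emptyset$, the algorithm takes an
index $s_t$ of largest score and sets
\begin{equation}
  S_t=S_{t-1}\cup\{s_t\},\qquad g_t=\E(S_{t-1})-\E(S_t).
  \label{eq:greedy}
\end{equation}
Throughout, scores are exact, ties are broken arbitrarily, and $S_m=[n]$ for
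$m\geq n$. For a Stieltjes matrix the error is supermodular, so the argument of
Nemhauser, Wolsey, and Fisher \cite{NemhauserEtAl1978} gives
\begin{equation}
  \E(S_m)-\E_k^\star\leq e^{-m/k}\,(\tr K-\E_k^\star).
  \label{eq:classical}
\end{equation}
This estimate is the motivation for Problem~4.6 of the Simons workshop report
\cite[Section~4.1.5]{AmselEtAl2026}, which asks how far supermodularity
extends. Colbrook \cite{Colbrook2026} completed the answer by showing that it
fails for SDD matrices of order three.

Even where it applies, \eqref{eq:classical} does not say how many columns
greedy selection wastes. Its right-hand side never vanishes. It guarantees
$\E(S_m)\leq2\E_k^\star$ only after about $k\log(\tr K/\E_k^\star)$ steps, and
the logarithm is large precisely when $K$ is highly compressible. For general
supermodular functions such a logarithm is unavoidable, as greedy set cover
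shows \cite{Johnson1974}. We prove that for the Nystr\"om error it can be
removed, together with the loss in accuracy.

The statement includes a second objective. For a \emph{target} $b\in\R^n$, let
\begin{equation}
  \E_b(S)=b^\T R_Sb,\qquad \G_b(S)=\E_b(\emptyset)-\E_b(S).
  \label{eq:target}
\end{equation}
If $X$ is Gaussian with covariance $K$, then $\E_b(S)$ is the variance of
$b^\T X$ given $X_S$. The choice $b=\one$ is the survey criterion of
\cite{MaGarnettSchneider2012}.

\begin{theorem}[Greedy selection reaches the optimum]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
  \item If $M$ is Stieltjes, then for all $k\geq1$ and $1\leq m\leq n$,
  \begin{equation}
    \E(S_m)\leq\E_k^\star+(8k-m)\,g_m.
    \label{eq:main}
  \end{equation}
  In particular, $\E(S_{8k})\leq\E_k^\star$ for every $k$.
  \item For every $\theta<\pi^2/4$ and all sufficiently large $k$, there is a
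  strictly SDD Stieltjes matrix for which $\E(S_m)>\E_k^\star$ whenever
  $m\leq\theta k$.
  \item If $M$ is Stieltjes, $b$ has positive entries, and $\E$ is replaced by
  $\E_b$ both in the greedy rule and in the optimum, then \eqref{eq:main} holds
  with $\pi^2/4$ in place of $8$. This constant is best possible.
\end{enumerate}
\end{theorem}

The proof of part (a) views greedy selection as a pivoted Cholesky
factorisation $K=\sum_tc_tc_t^\T$ with $\|c_t\|^2=g_t$. Shortening every long
column to length $\sqrt\lambda$ gives the \emph{clipped matrix}
\begin{equation}
  B_\lambda=\sum_{t=1}^n\min\{1,\lambda/g_t\}\,c_tc_t^\T .
  \label{eq:clipped}
\end{equation}
Its trace records both the error of greedy selection and the number of steps
taken. We show that no column of $B_\lambda$ has score above $8\lambda$, and
that this forces a lower bound on the error of every competing set.

Earlier comparisons with the optimal set in this setting rest on diminishing
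returns. Supermodularity for $M$-matrices is due to Friedland and Gaubert
\cite[Theorem~3]{FriedlandGaubert2013}; versions for free fields and Laplacians
appear in
\cite{MahalanabisStefankovic2012,MaGarnettSchneider2012,ClarkBushnellPoovendran2014}.
Fornace and Lindsey \cite[Theorems~5 and~6]{FornaceLindsey2024} obtain a bound
of the form \eqref{eq:classical} for inverse Laplacians. Mahalanabis and
\v{S}tefankovi\v{c} \cite{MahalanabisStefankovic2012} show that greedy
selection reaches a prescribed error with at most $1+\ln((n-1)^2\rho)$ times
the fewest possible columns, where $\rho$ is the ratio of the extreme edge
weights. Theorem~\ref{thm:main} replaces this factor by $8$. More recently,
Jain, Seth, and Tomar \cite{JainSethTomar2026} answered the two questions at
the end of \cite{Colbrook2026}. They classify the signed supports that force
supermodularity and find the sharp submodularity ratio under a relative
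dominance margin. The resulting greedy guarantee is again of exponential type.

For general matrices, the analyses of greedy selection in
\cite{DasKempe2018,AltschulerEtAl2016} involve the smallest eigenvalues of
submatrices. Closest in form to part (a) are the results of Zhang
\cite{Zhang2011} and of Cohen, Dahmen, and DeVore
\cite{CohenDahmenDeVore2017}, by which $O(k)$ steps of orthogonal matching
pursuit come within a constant factor of the best $k$-term error. They assume a
restricted isometry property, whereas the columns here may be arbitrarily close
to parallel. The idea of extracting a lower bound on the optimum from a greedy
run, with a price for each selected element, is familiar from dual fitting in
facility location \cite{JainEtAl2003}. We believe that the clipped certificate
and all three parts of Theorem~\ref{thm:main} are new.

Section~\ref{sec:reduction} reduces part (a) to a bound on the scores of
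$B_\lambda$, and Section~\ref{sec:clipped} proves that bound.
Section~\ref{sec:target} treats a single target. In
Section~\ref{sec:extremal}, we construct the family that attains $\pi^2/4$ and
transfer it to the nuclear norm. Section~\ref{sec:consequences} gives
consequences for tolerances, eigenvalue bounds, and singular Laplacians, and
then shows what fails for SDD matrices.

\section{The reduction to single columns}
\label{sec:reduction}

We begin with the consequences of the sign condition that we need. The symbols
$\geq$ and $\preceq$ denote the entrywise and the semidefinite order,
$\|\cdot\|$ is the Euclidean norm, and $M[T]$ is the principal submatrix on
$T$. We use two standard Schur-complement identities. First, $R_S$ equals
$M[S^{\mathsf c}]^{-1}$ padded with zero rows and columns on $S$
\cite[Theorem~2.1]{Colbrook2026}. Second, for $i\notin S$,
\begin{equation}
  R_{S\cup\{i\}}=R_S-\frac{R_Se_ie_i^\T R_S}{(R_S)_{ii}}.
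  \label{eq:update}
\end{equation}
Hence the score of $i$ is $\|R_Se_i\|^2/(R_S)_{ii}$ for $\E$, and
$(R_Sb)_i^2/(R_S)_{ii}$ for $\E_b$.

In Sections~\ref{sec:reduction}--\ref{sec:target}, $M$ is Stieltjes. So are its
principal submatrices, and a Stieltjes matrix has a nonnegative inverse
\cite{BermanPlemmons1994}. Therefore
\begin{equation}
  R_S\geq0\qquad\text{for every }S\subseteq[n].
  \label{eq:positive}
\end{equation}

\begin{lemma}[Nonnegative coefficients]
\label{lem:sweep}
Let $O\subseteq[n]$ and $b\geq0$. There is a vector $\nu\geq0$, supported on
$O$, such that
$$
  b^\T R_Ob=(b-\nu)^\T K(b-\nu).
$$
\end{lemma}

\begin{proof}
Take $\nu=b-MR_Ob$. Its entries on $O^{\mathsf c}$ vanish, and
$$
  \nu_O=b_O-M_{O,O^{\mathsf c}}M[O^{\mathsf c}]^{-1}b_{O^{\mathsf c}}\geq0.
$$
Moreover, $(b-\nu)^\T K(b-\nu)=b^\T R_OMR_Ob=b^\T R_Ob$.
\end{proof}

It follows that a nonnegative matrix below $K$ with small scores bounds the
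error of every set from below. That matrix need not have a Stieltjes inverse.

\begin{proposition}[A lower bound for every set]
\label{prop:certificate}
Let $B$ be symmetric with positive diagonal, and suppose that $B\geq0$ and
$B\preceq K$. Then, for every $O\subseteq[n]$,
\begin{equation}
  \E(O)\geq\tr B-\sum_{i\in O}\frac{\|Be_i\|^2}{B_{ii}}.
  \label{eq:certificate}
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:sweep} with $b=e_j$. The off-diagonal terms of
$\nu^\T B\nu$ are nonnegative, so
\begin{align*}
  (R_O)_{jj}\geq(e_j-\nu)^\T B(e_j-\nu)
  &\geq B_{jj}-\sum_{i\in O}\left(2\nu_iB_{ij}-\nu_i^2B_{ii}\right)\\
  &\geq B_{jj}-\sum_{i\in O}\frac{B_{ij}^2}{B_{ii}}.
\end{align*}
Now sum over $j$.
\end{proof}

Next, fix any ordering $s_1,\ldots,s_n$ of $[n]$, with initial segments $S_t$.
Write $R_t=R_{S_t}$ and define the Cholesky columns by
\begin{equation}
  c_t=\frac{R_{t-1}e_{s_t}}{\sqrt{(R_{t-1})_{s_ts_t}}}\geq0,
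  \qquad\text{so that}\qquad
  R_t=R_{t-1}-c_tc_t^\T,\qquad K=\sum_{t=1}^nc_tc_t^\T.
  \label{eq:cholesky}
\end{equation}
We shall follow one index $i$ through the factorisation. Suppressing $i$ from
the notation, put
\begin{equation}
  x_t=(c_t)_i,\qquad d_t=(R_t)_{ii},\qquad
  h_t=\frac{R_te_i}{d_t}\quad(i\notin S_t).
  \label{eq:track}
\end{equation}
The $i$th entry of $h_t$ is one, so $h_t\neq0$. While $i\notin S_t$,
\begin{equation}
  d_{t-1}=d_t+x_t^2,\qquad d_{t-1}h_{t-1}=d_th_t+x_tc_t.
  \label{eq:recursion}
\end{equation}

\begin{lemma}[Monotone columns]
\label{lem:monotone}
If $t\geq1$ and $i\notin S_t$, then
\begin{equation}
  c_t\geq x_th_{t-1},\qquad 0\leq h_t\leq h_{t-1}.
  \label{eq:monotone}
\end{equation}
Consequently, greedy selection for $\E$, or for $\E_b$ with $b>0$, satisfies
$g_1\geq\cdots\geq g_n>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:update}, column $s_t$ of $R_{S_{t-1}\cup\{i\}}$ is a positive
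multiple of $c_t-x_th_{t-1}$. It is nonnegative by \eqref{eq:positive}, which
is the first inequality. Inserting it in \eqref{eq:recursion} gives
$d_th_t\leq(d_{t-1}-x_t^2)h_{t-1}=d_th_{t-1}$. The scores $d_t\|h_t\|^2$ and
$d_t(b^\T h_t)^2$ of each unselected index are thus positive and nonincreasing
in $t$, and the same holds for their maxima.
\end{proof}

\section{The clipped Cholesky factor}
\label{sec:clipped}

In this section the ordering is greedy for $\E$. Then $g_t=\|c_t\|^2$, and the
greedy rule says that
\begin{equation}
  d_{t-1}\|h_{t-1}\|^2\leq g_t\qquad\text{whenever }i\notin S_{t-1}.
  \label{eq:rule}
\end{equation}
Lemma~\ref{lem:monotone} shows that $\|h_t\|$ cannot increase. The next lemma
is the step that goes beyond diminishing returns. If a pivot is preferred to
$i$ and removes part of the diagonal entry $d_{t-1}$, then it must shorten the
normalised column by a definite amount.

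\begin{lemma}[Forced shortening]
\label{lem:shortening}
If $t\geq1$ and $i\notin S_t$, then
\begin{equation}
  \frac1{\|h_t\|^2}-\frac1{\|h_{t-1}\|^2}\geq\frac{x_t^2}{g_t}.
  \label{eq:shortening}
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:monotone} gives $c_t\geq x_th_t\geq0$, and hence
$h_t^\T c_t\geq x_t\|h_t\|^2$. Taking squared norms in \eqref{eq:recursion} and
using \eqref{eq:rule}, we obtain
\begin{align*}
  d_{t-1}^2\|h_{t-1}\|^2
  &=d_t^2\|h_t\|^2+2d_tx_t\,h_t^\T c_t+x_t^2g_t\\
  &\geq d_t(d_t+2x_t^2)\|h_t\|^2+x_t^2d_{t-1}\|h_{t-1}\|^2.
\end{align*}
Move the last term to the left and divide by $d_t=d_{t-1}-x_t^2>0$. The result
is
$$
  d_{t-1}\|h_{t-1}\|^2\geq(d_{t-1}+x_t^2)\|h_t\|^2,
$$
or equivalently
$$
  \frac1{\|h_t\|^2}\geq\frac1{\|h_{t-1}\|^2}
  +\frac{x_t^2}{d_{t-1}\|h_{t-1}\|^2}.
$$
A second use of \eqref{eq:rule} gives \eqref{eq:shortening}.
\end{proof}

\begin{theorem}[Scores of the clipped matrix]
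\label{thm:clipped}
For every $\lambda>0$, the matrix $B=B_\lambda$ in \eqref{eq:clipped} has
positive diagonal and satisfies
\begin{equation}
  \|Be_i\|^2\leq8\lambda B_{ii},\qquad i=1,\ldots,n.
  \label{eq:scores}
\end{equation}
\end{theorem}

\begin{proof}
We write $B$ as a nonnegative combination of the greedy residuals and then
estimate its $i$th column term by term. Put $w_0=0$ and
$w_t=\min\{1,\lambda/g_t\}$. These weights are nondecreasing by
Lemma~\ref{lem:monotone}. Since $R_n=0$, summation by parts gives
$$
  B=\sum_{t=1}^nw_t(R_{t-1}-R_t)=\sum_{t=1}^n(w_t-w_{t-1})R_{t-1}.
$$
Let $T$ be the step at which $i$ is selected, so that $R_te_i=0$ for $t\geq T$.
Set $\sigma_0=0$ and
$$
  \sigma_t=\sum_{\tau=1}^t(w_\tau-w_{\tau-1})d_{\tau-1},
  \qquad 1\leq t\leq T.
$$
Then $0<\sigma_1\leq\cdots\leq\sigma_T$ and
\begin{equation}
  B_{ii}=\sigma_T,\qquad
  Be_i=\sum_{t=1}^T(\sigma_t-\sigma_{t-1})h_{t-1}.
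  \label{eq:column}
\end{equation}
Summing by parts again and using $w_\tau\leq\lambda/g_\tau$, we find
\begin{equation}
  \sigma_t=\sum_{\tau=1}^{t-1}w_\tau x_\tau^2+w_td_{t-1}
  \leq\lambda\sum_{\tau=1}^{t-1}\frac{x_\tau^2}{g_\tau}
  +\lambda\frac{d_{t-1}}{g_t}
  \leq\frac{2\lambda}{\|h_{t-1}\|^2}.
  \label{eq:sigma}
\end{equation}
In the last step, the sum telescopes by Lemma~\ref{lem:shortening}, and the
remaining term is bounded by \eqref{eq:rule}. Combining \eqref{eq:column} and
\eqref{eq:sigma} yields
$$
  \|Be_i\|
  \leq\sqrt{2\lambda}\sum_{t=1}^T\frac{\sigma_t-\sigma_{t-1}}{\sqrt{\sigma_t}}
  \leq\sqrt{2\lambda}\int_0^{\sigma_T}\frac{d\sigma}{\sqrt\sigma}
  =\sqrt{8\lambda B_{ii}},
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
Take $\lambda=g_m$. By \eqref{eq:cholesky}, $B_\lambda\geq0$ and
$B_\lambda\preceq K$. Because the $g_t$ are nonincreasing,
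$$
  \tr B_\lambda=\sum_{t=1}^n\min\{g_t,g_m\}=mg_m+\E(S_m).
$$
Proposition~\ref{prop:certificate} and Theorem~\ref{thm:clipped} now give
$\E(O)\geq mg_m+\E(S_m)-8g_m|O|$ for every $O$. This is \eqref{eq:main}. The
final assertion follows by taking $m=8k$, and is trivial if $8k>n$.
\end{proof}

\section{The sharp constant for one target}
\label{sec:target}

For a single target, the quantities attached to an index are scalars, and the
estimate can be made sharp. The constant comes from the integral in the
following lemma.

\begin{lemma}[A scalar recursion]
\label{lem:scalar}
Let $r_0,\ldots,r_T$ and $d_0,\ldots,d_T$ be positive, with $r_T^2=d_T$.
Suppose that, for $1\leq t\leq T$, there are $x_t\geq0$ and $g_t\geq1$ with
\begin{equation}
  r_t=r_{t-1}-x_t\sqrt{g_t},\qquad d_t=d_{t-1}-x_t^2,\qquad
  r_{t-1}^2\leq g_td_{t-1}.
  \label{eq:scalar}
\end{equation}
Then
\begin{equation}
  r_0-\sum_{t=1}^Tx_t\sqrt{g_t-1}\leq\frac\pi2\sqrt{d_T}.
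  \label{eq:arc}
\end{equation}
\end{lemma}

\begin{proof}
Let $y_t=d_t/r_t$, so that $y_T=r_T=\sqrt{d_T}$. By \eqref{eq:scalar},
$$
  y_t-y_{t-1}
  =\frac{x_t}{\sqrt{g_t}}\cdot
  \frac{g_td_{t-1}-x_t\sqrt{g_t}\,r_{t-1}}
       {r_{t-1}^2-x_t\sqrt{g_t}\,r_{t-1}}
  \geq\frac{x_t}{\sqrt{g_t}},
$$
since the denominator of the second fraction equals $r_{t-1}r_t>0$. In
particular, the $y_t$ are nondecreasing. We also have
$$
  \frac1{g_t}\leq\frac{d_{t-1}}{r_{t-1}^2}=\frac{y_{t-1}^2}{d_{t-1}}
  \leq\frac{y_{t-1}^2}{y_T^2}\leq1.
$$
The integrand below is increasing, so
\begin{align*}
  \sum_{t=1}^Tx_t\left(\sqrt{g_t}-\sqrt{g_t-1}\right)
  &=\sum_{t=1}^T\frac{x_t/\sqrt{g_t}}{1+\sqrt{1-1/g_t}}\\
  &\leq\int_0^{y_T}\frac{dy}{1+\sqrt{1-y^2/y_T^2}}
  =\left(\frac\pi2-1\right)y_T.
\end{align*}
Adding the identity $r_0-\sum_tx_t\sqrt{g_t}=r_T=y_T$ proves \eqref{eq:arc}.
\end{proof}

\begin{theorem}[One positive target]
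\label{thm:target}
Let $M$ be Stieltjes, let $b$ have positive entries, and let $S_t$ and $g_t$ be
produced by greedy selection for $\E_b$. Then, for $1\leq m\leq n$ and every
$O\subseteq[n]$,
\begin{equation}
  \E_b(S_m)\leq\E_b(O)+\left(\frac{\pi^2}4|O|-m\right)g_m.
  \label{eq:target-bound}
\end{equation}
\end{theorem}

\begin{proof}
We first split the difference of the two errors among the indices of $O$, and
then apply Lemma~\ref{lem:scalar} to each index. Rescale $b$ so that $g_m=1$.
Here $\sqrt{g_t}=c_t^\T b$. With $\nu$ from Lemma~\ref{lem:sweep} and
$z_t=c_t^\T\nu$, we have
$$
  \E_b(O)=\sum_{t=1}^n(\sqrt{g_t}-z_t)^2,\qquad
  m+\E_b(S_m)=\sum_{t=1}^n\min\{g_t,1\}.
$$
Writing $a_+=\max\{a,0\}$ and $\alpha_t=\sqrt{(g_t-1)_+}$, we obtain
\begin{equation}
  m+\E_b(S_m)-\E_b(O)
  =\sum_{t=1}^n\left(2\sqrt{g_t}\,z_t-z_t^2-\alpha_t^2\right).
  \label{eq:difference}
\end{equation}
For $z\geq0$, define
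$$
  \chi_t(z)=\alpha_t^2-(\alpha_t-z)_+^2,\qquad
  \psi_t(z)=2\sqrt{g_t}\,z-z^2-\chi_t(z).
$$
The function $\chi_t$ is nondecreasing and satisfies
\begin{equation}
  0\leq\chi_t(z)\leq\alpha_t^2,\qquad \chi_t(z)\geq2\alpha_tz-z^2.
  \label{eq:chi}
\end{equation}
Moreover, $z^2+\chi_t(z)$ equals $2\alpha_tz$ for $z\leq\alpha_t$ and
$z^2+\alpha_t^2$ for $z\geq\alpha_t$, so it is convex. Thus $\psi_t$ is concave
with $\psi_t(0)=0$, and hence subadditive. Since $z_t$ is the sum of the
nonnegative numbers $\nu_i(c_t)_i$, the right-hand side of
\eqref{eq:difference} is at most $\sum_{i\in O}F_i$, where
$$
  F_i=\sum_{t=1}^n\psi_t\bigl(\nu_i(c_t)_i\bigr).
$$
It remains to prove that $F_i\leq\pi^2/4$.

Fix $i$, use the notation \eqref{eq:track}, and put $r_t=(R_tb)_i\geq0$. The
two recursions in \eqref{eq:scalar} hold for all $t$, and $r_t=d_t=0$ once $i$
is selected. Therefore
\begin{equation}
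  F_i=2\nu_ir_0-\nu_i^2d_0-\sum_{t=1}^n\chi_t(\nu_ix_t).
  \label{eq:F}
\end{equation}
Let $T$ be the first time at which $r_T^2\leq d_T$. If $T=0$, then
$F_i\leq r_0^2/d_0\leq1$. Otherwise, for $1\leq t\leq T$, the index $i$ is not
in $S_{t-1}$ and the greedy rule gives $g_t\geq r_{t-1}^2/d_{t-1}>1$.

We shorten step $T$ so that it ends with equality. The quadratic
$$
  f(x)=(r_{T-1}-x\sqrt{g_T})^2-(d_{T-1}-x^2)
$$
has $f(0)>0\geq f(x_T)$. Let $\tilde x_T\in(0,x_T]$ be its first positive root,
and put
$$
  \tilde r=r_{T-1}-\tilde x_T\sqrt{g_T},\qquad
  \tilde d=d_{T-1}-\tilde x_T^2=\tilde r^2.
$$
At the first root, $0\geq f'(\tilde x_T)=2\tilde x_T-2\sqrt{g_T}\,\tilde r$, so
$\tilde r>0$. With $\tilde x_t=x_t$ for $t<T$, Lemma~\ref{lem:scalar} applies
to the steps $\tilde x_1,\ldots,\tilde x_T$. In \eqref{eq:F}, discard the terms
with $t>T$, replace $x_T$ by $\tilde x_T$, and use \eqref{eq:chi}. This gives
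$$
  F_i\leq2\nu_i\left(r_0-\sum_{t=1}^T\alpha_t\tilde x_t\right)-\nu_i^2\tilde d
  \leq\pi\nu_i\sqrt{\tilde d}-\nu_i^2\tilde d\leq\frac{\pi^2}4,
$$
which completes the proof.
\end{proof}

\section{An extremal family}
\label{sec:extremal}

We now construct a matrix with $k$ good indices and almost $\pi^2k/4$ decoys.
Greedy selection takes every decoy before any good index, although the good
indices alone leave a smaller error. For $0\leq\phi\leq\pi/2$, define
$$
  p(\phi)=\cos\phi+\phi\sin\phi,\qquad
  u(\phi)=\frac{\cos\phi}{p(\phi)},\qquad
  v(\phi)=\frac{\phi}{p(\phi)}.
$$
The function $p$ increases from $1$ to $\pi/2$, and differentiation gives
\begin{equation}
  u^2=\left(\frac{\sin\phi}{p}\right)',\qquad
  uv=-\left(\frac1p\right)',\qquad
  v^2=\left(\frac{\sin\phi-\phi\cos\phi}{p}\right)'.
  \label{eq:primitives}
\end{equation}
In particular, $u^2$ and $v^2$ both have integral $2/\pi$ over $[0,\pi/2]$.

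Fix $0<\varepsilon<\pi/4$. For a large integer $k$, put
$$
  m=\left\lfloor\left(\frac{\pi^2}4-\pi\varepsilon\right)k\right\rfloor,\qquad
  \phi_s=\varepsilon+\frac{2s}{\pi k},\qquad
  u_s=u(\phi_s),\qquad v_s=v(\phi_s),
$$
where $s$ ranges over the set of decoys $D=\{1,\ldots,m\}$. Let $O$ consist of
$k$ further indices. Define a symmetric matrix $N$ with unit diagonal, and a
positive target $b$, by
\begin{equation}
  N_{is}=-\frac{u_s}k,\qquad b_i=1,\qquad b_s=v_s
  \qquad(i\in O,\ s\in D).
  \label{eq:family}
\end{equation}
Off-diagonal entries within $O$ and within $D$ are zero.

\begin{proposition}[Greedy selection takes every decoy]
\label{prop:family}
For all sufficiently large $k$, the matrix $N$ is Stieltjes, and the error
$\E_b$ for $K=N^{-1}$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
  \item At every proper subset $S$ of $D$, some index of $D\setminus S$ has a
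  strictly larger score than every index of $O$.
  \item $\E_b(O)<\E_b(D)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Below, $o(1)$ refers to $k\to\infty$ with $\varepsilon$ fixed, uniformly in
$S$. Let $U=D\setminus S$, let $s$ be its least element, and write
$\phi=\phi_s$ and
$$
  \omega=1-\frac1k\sum_{j\in U}u_j^2,\qquad
  \delta=\frac\pi2\int_{\pi/2-\varepsilon}^{\pi/2}u^2>0.
$$
Since $U\subseteq\{s,\ldots,m\}$, comparison with Riemann sums and
\eqref{eq:primitives} give
\begin{equation}
  \omega\geq\frac{\pi\sin\phi}{2p(\phi)}+\delta-o(1),\qquad
  1+\frac1k\sum_{j\in U}u_jv_j\leq\frac{\pi}{2p(\phi)}+o(1).
  \label{eq:riemann}
\end{equation}
Eliminating $U$ from $N[O\cup U]$ leaves $I-(1-\omega)\one\one^\T/k$, whose
eigenvalues are $1$ and $\omega$. The case $U=D$ shows that $N$ is positive
definite for large $k$.

Solving $N[O\cup U]y=b_{O\cup U}$, we find that $R_Sb$ has a common value $r$
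on $O$, with
$$
  \omega r=1+\frac1k\sum_{j\in U}u_jv_j,\qquad (R_Sb)_s=u_sr+v_s.
$$
By \eqref{eq:riemann}, $r$ is positive and bounded uniformly in $S$ and $k$,
and $\omega(1-r\sin\phi)\geq\delta-o(1)$. As $\omega\leq1$,
$$
  (R_Sb)_s-r=\frac{\phi}{p(\phi)}(1-r\sin\phi)
  \geq\frac{2\varepsilon\delta}\pi-o(1).
$$
Block inversion gives $(R_S)_{ss}=1+u_s^2/(k\omega)=1+o(1)$, while
$(R_S)_{ii}\geq1$ for $i\in O$. For large $k$, the score of $s$ therefore
exceeds $r^2$, and the scores on $O$ are at most $r^2$. This proves (i).

Both $N[O]$ and $N[D]$ are identity matrices. Hence $\E_b(D)=k$, whereas
$$
  \frac{\E_b(O)}k=\frac1k\sum_{j\in D}v_j^2
  \longrightarrow\frac\pi2\int_\varepsilon^{\pi/2-\varepsilon}v^2<1.
$$
This proves (ii).
\end{proof}

Property (i) forces $S_m=D$. Since $\varepsilon$ is arbitrary,
Proposition~\ref{prop:family} and Theorem~\ref{thm:target} prove
Theorem~\ref{thm:main}(c).

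To pass to the nuclear norm, we append many noisy copies of the target, so that
they dominate the trace. Auxiliary coordinates serve a similar purpose in
\cite[proof of Theorem~2.3]{JainSethTomar2026}. Here the new coordinates can
themselves be selected, and the noise level is chosen to make their scores
negligible.

\begin{lemma}[Embedding a target]
\label{lem:embedding}
Let $N\in\R^{n\times n}$ be strictly SDD, and let $b\in\R^n$ satisfy
\begin{equation}
  \|b\|_1<1,\qquad 2|b_i|<N_{ii}-\sum_{j\neq i}|N_{ij}|\quad(i=1,\ldots,n).
  \label{eq:small-target}
\end{equation}
For an integer $q\geq2$, the matrix
\begin{equation}
  M_q=
  \begin{bmatrix}
    N+bb^\T&-q^{-2}b\one^\T\\
    -q^{-2}\one b^\T&q^{-1}I-(q^{-3}-q^{-4})\one\one^\T
  \end{bmatrix}
  \label{eq:embedding}
\end{equation}
of order $n+q^2$ is strictly SDD. Let $\G$ be the nuclear-norm gain for
$M_q^{-1}$, let $\G_b$ be the target gain for $N^{-1}$, and put
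$\beta=1+b^\T N^{-1}b$. If $|S|\leq q^2/2$, then
\begin{equation}
  0\leq\frac{\G(S)}{q^2}-\G_b(S\cap[n])
  \leq\frac{\tr N^{-1}}{q^2}+\frac{(1+2\beta^2)|S|}{q}.
  \label{eq:embedding-error}
\end{equation}
\end{lemma}

\begin{proof}
Row $i\leq n$ loses at most $|b_i|\|b\|_1+|b_i|\leq2|b_i|$ of its dominance
margin. Each remaining row has margin $(1-\|b\|_1)/q^2$. So $M_q$ is strictly
SDD.

Let $X$, $Z$, and $\xi$ be independent centred Gaussians with covariances
$N^{-1}$, $1$, and $q(I-q^{-2}\one\one^\T)$, where $\xi\in\R^{q^2}$. Put
$\overline Y=b^\T X+Z$ and $Y=\overline Y\one+\xi$. The entries of $\xi$ sum to
zero, so $\overline Y$ is the mean of the entries of $Y$. The precision of
$W=(X,Y)$ has quadratic form
$$
  x^\T Nx+(\overline y-b^\T x)^2+q^{-1}\|y-\overline y\one\|^2,
$$
and is therefore $M_q$. For a scalar variable $V$, write
$\Gamma(V)=\Var(\mathbb E[V\mid W_S])$. Because $\sum_j\xi_j=0$,
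$$
  \G(S)=\sum_j\Gamma(W_j)
  =\sum_i\Gamma(X_i)+q^2\,\Gamma(\overline Y)+\sum_j\Gamma(\xi_j).
$$
The first sum on the right is at most $\tr N^{-1}$. The last is at most $q|S|$,
since the covariance of $\mathbb E[\xi\mid W_S]$ has rank at most $|S|$ and is
bounded by $qI$.

Observing $X_{S\cap[n]}$ lowers the variance of $\overline Y$ by exactly
$\G_b(S\cap[n])$, and leaves a variance of at most $\beta$. The selected
entries of $Y$ then observe $\overline Y$ through independent noise whose
covariance is at least $(q/2)I$. They raise its precision by at most $2|S|/q$,
and so lower its variance by at most $2\beta^2|S|/q$. Adding these estimates
gives \eqref{eq:embedding-error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Choose $\varepsilon$ with $\pi^2/4-\pi\varepsilon>\theta$, and take $N$ and $b$
from Proposition~\ref{prop:family}, with $k$ large enough that $m\geq\theta k$.
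Properties (i) and (ii) involve finitely many strict inequalities. They
therefore survive the following three changes.

First, perturb $N$ slightly so that all its off-diagonal entries are negative.
Second, replace $(N,b)$ by $(HNH,Hb)$, where $H=\diag(N^{-1}\one)$. This leaves
$\E_b$ unchanged and makes the row sums positive, so the new matrix is strictly
SDD. Third, multiply $b$ by a small positive number, so that
\eqref{eq:small-target} holds and $N+bb^\T$ has negative off-diagonal entries.

Now $M_q$ is a strictly SDD Stieltjes matrix. Let $q\to\infty$. By
\eqref{eq:embedding-error}, at any $S\subseteq D$ the nuclear-norm scores
divided by $q^2$ converge to the $\E_b$-scores on $O\cup D$, and uniformly to
zero on the new indices. For large $q$, property (i) forces $S_m=D$, and
property (ii) gives $\E(D)>\E(O)\geq\E_k^\star$. Earlier greedy sets have still
larger error.
\end{proof}

\section{Tolerances, eigenvalue bounds, and signs}
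\label{sec:consequences}

Theorem~\ref{thm:main}(a) holds for all $k$ along a single run. Any bound on
the optimal error thus becomes a bound on greedy selection.

\begin{corollary}[Tolerances and eigenvalues]
\label{cor:consequences}
Let $M$ be Stieltjes, and let $\lambda_1\geq\cdots\geq\lambda_n$ be the
eigenvalues of $K$.
\begin{enumerate}[label=\textup{(\alph*)}]
  \item For any $\tau\geq0$, greedy selection stopped as soon as
  $\E(S_m)\leq\tau$ uses at most eight times as many columns as the smallest
  set with error at most $\tau$.
  \item For $1\leq r\leq k\leq n$,
  \begin{equation}
    \E(S_{8k})\leq\frac{k+1}{k+1-r}\sum_{j>r}\lambda_j.
    \label{eq:spectral}
  \end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows by taking $k$ to be the size of the smallest such set. For
part (b), Guruswami and Sinop \cite{GuruswamiSinop2012} prove that every
positive semidefinite matrix has $k$ columns whose Nystr\"om error is at most
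the right-hand side of \eqref{eq:spectral}.
\end{proof}

For example, $16r$ greedy columns are within a factor two of the best rank-$r$
approximation in nuclear norm. Fornace and Lindsey
\cite[Theorem~1]{FornaceLindsey2025} show that, if $V$ is an orthonormal basis
for the columns of $K_{:,S}$, then
$$
  \left\|e^{-tM}-Ve^{-tV^\T MV}V^\T\right\|_*
  \leq\frac{3\sqrt3}{2\pi}\,\frac{\E(S)}t,\qquad t>0.
$$
With $S=S_{16r}$, this compression error is therefore at most
$3\sqrt3\,(\pi t)^{-1}\sum_{j>r}\lambda_j$.

The shift can be removed at the cost of one column. Let $L$ be the Laplacian of
a connected weighted graph, or the symmetrised Laplacian of an irreducible
reversible Markov chain, and put $\E(S)=\tr L[S^{\mathsf c}]^{-1}$ for nonempty
$S$. After any first index $s_1$ is selected, the remaining principal submatrix
is Stieltjes. A further $8k$ greedy steps give
$$
  \E(S_{8k+1})\leq\E(O\cup\{s_1\})\leq\E(O),\qquad 1\leq|O|\leq k.
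$$

Conjugating $M$ by a diagonal matrix of signs does not change $\E$. Hence
Theorem~\ref{thm:main}(a) also covers the matrices that can be switched to
Stieltjes form, the antibalanced class of \cite{Colbrook2026}. It does not
extend to all SDD matrices. The reason is the familiar one that two columns can
be useful together and nearly useless separately; compare
\cite[Section~8.1]{KelnerEtAl2019} and \cite[Section~4.2]{JainSethTomar2026}.

\begin{proposition}[No constant for SDD matrices]
\label{prop:sdd}
For every $m\geq1$, there is a strictly SDD matrix for which
$\E(S_m)>\E_2^\star$.
\end{proposition}

\begin{proof}
Take $0<\tau<1/(2m)$ and
$$
  N=\begin{bmatrix}1+\tau&-1\\-1&1+\tau\end{bmatrix}\oplus I_m,\qquad
  b=(1,-1,\sqrt\tau,\ldots,\sqrt\tau)^\T.
$$
For $\E_b$, each of the first two indices has score
$\tau/((1+\tau)(2+\tau))$, and each of the last $m$ has score $\tau$. Greedy
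selection takes the last $m$ and gains $m\tau<1/2$, while
$\G_b(\{1,2\})=2/(2+\tau)>1/2$. Rescale $b$ to satisfy
\eqref{eq:small-target} and apply Lemma~\ref{lem:embedding} with $q$ large.
\end{proof}

The same embedding gives a limit for every efficient algorithm. Let $A$ be the
adjacency matrix of a regular graph on $n$ vertices, divided by the degree, and
write $a(T)=\sum_{i,j\in T}A_{ij}$. The Small-Set Expansion Hypothesis
\cite{RaghavendraSteurer2010} asserts that for every $\eta>0$ there is a
$\delta>0$ such that, with $k=\delta n$, it is NP-hard to distinguish the cases
\begin{equation}
  \max_{|T|=k}a(T)\geq(1-\eta)k
  \qquad\text{and}\qquad
  \max_{|T|=k}a(T)\leq\eta k.
  \label{eq:sse}
\end{equation}

\begin{theorem}[A computational obstruction]
\label{thm:hardness}
Assume the Small-Set Expansion Hypothesis, and fix $1\leq\theta<2$ and
$0<\varepsilon\leq1-\theta/2$. Given a rational strictly SDD matrix $M$ and an
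integer $k$, it is NP-hard to find a set $S$ with
\begin{equation}
  |S|\leq\theta k,\qquad
  \G(S)\geq\left(\frac\theta2+\varepsilon\right)\max_{|O|\leq k}\G(O).
  \label{eq:hardness}
\end{equation}
\end{theorem}

\begin{proof}
We encode \eqref{eq:sse} in one target and then embed that target. We may
assume that $\eta<1$ is rational and $k\geq2$. Let $N=(1+\eta)I+A$ and
$b=\eta\one/(3n)$. These satisfy \eqref{eq:small-target}, and
$N^{-1}b=\kappa\one$ with $\kappa=\eta/(3n(2+\eta))$. Thus
$\G_b(T)=\kappa^2Q(T)$, where
$$
  Q(T)=\one^\T\bigl((N^{-1})[T]\bigr)^{-1}\one
  =\min\{y^\T Ny:\ y_T=\one\}.
$$
The identity $y^\T(I+A)y=\frac12\sum_{i,j}A_{ij}(y_i+y_j)^2$ bounds $Q$ from
below, and the indicator of $T$ bounds it from above:
\begin{equation}
  2a(T)\leq Q(T)\leq(1+\eta)|T|+a(T).
  \label{eq:capacity}
\end{equation}
Choose the integer $q$ to be a sufficiently large constant multiple of
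$\lceil n/\eta\rceil^3$. Since $\tr N^{-1}\leq n/\eta$ and $\beta\leq2$, the
right-hand side of \eqref{eq:embedding-error} is then at most $\eta\kappa^2$
whenever $|S|\leq2n$. The matrix $M_q$ has polynomial size.

In the first case of \eqref{eq:sse}, some $k$ columns have gain at least
$2(1-\eta)kq^2\kappa^2$. In the second case, $a(T)\leq6\eta k$ for all
$|T|\leq2k$. Indeed, smaller sets lie in a set of size $k$, and a uniformly
random $k$-subset of a larger $T$ retains each pair with probability at least
$1/6$. By \eqref{eq:capacity}, every $S$ with $|S|\leq\theta k$ then has gain at
most $(\theta+9\eta)kq^2\kappa^2$. For small $\eta$,
$$
  (\theta+2\varepsilon)(1-\eta)>\theta+9\eta,
$$
so evaluating the gain of a set that satisfies \eqref{eq:hardness} decides
between the two cases.
\end{proof}

A strictly SDD matrix can be written as $L+\gamma I$ with $\gamma>0$ and $L$
positive definite and SDD, so these examples lie in the setting of
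Problem~4.6. At $\theta=1$, the barrier is $1/2<1-1/e$. Under the stated
hypothesis, and unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
can recover the guarantee that supermodularity would have supplied for SDD
matrices.

\section{Discussion}
\label{sec:discussion}

For Stieltjes matrices, greedy selection is better than diminishing returns
suggests. Diminishing returns says only that the score of an index cannot
increase. Lemma~\ref{lem:shortening} adds that every pivot which is preferred
to an index, and which overlaps with it, must shorten its normalised column.
These changes telescope. This is why a bounded number of greedy steps per
optimal column is enough, however many scales the matrix contains.

We have not determined the best constant for the nuclear norm. It lies between
$\pi^2/4$ and $8$, and the single-target result makes the lower end a natural
candidate. The proof also uses an exact maximiser at each step, through the
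cancellation in Lemma~\ref{lem:shortening}. It therefore does not cover the
randomly estimated scores in the matrix-free algorithm of
\cite{FornaceLindsey2024}. It would be useful to know how accurate those
estimates must be for the conclusion to persist.

\end{document}
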